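# When Can Generative Masked Language Modeling Work? An Isoperimetric Characterization of Optimal Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative masked language model learns to undo a corruption of the data, and generates by alternately corrupting and restoring a sequence. Li et al. (2024) showed that a Poincaré inequality and approximate tensorization of entropy control the statistical efficiency and the mixing time of this scheme. We determine when *some* corruption process achieves these inequalities.

For a data distribution $p$ and any family of allowed corruptions, let $\mathcal N(A)$ be the set of allowed corruptions of sequences in $A$. Let $\kappa$ be the largest exponent for which some distribution $r$ satisfies the power-law Hall condition $r(\mathcal N(A))\ge p(A)^{1-\kappa}$ for all $A$. For sequences of length $N$ over a fixed vocabulary, we prove that the best tensorization constant is $N^{o(1)}$ if and only if $\kappa=N^{-o(1)}$. For constant $\kappa$, the Poincaré constant can be made $O(\log^2N)$.

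We also prove that Gaussian concentration of measure alone gives constants independent of $N$, up to exponentially small errors. At any fixed masking rate, there is then an adaptive mask whose Gibbs sampler mixes from a typical sequence in $O(\log N)$ steps.

These are existence results. The corruption is designed from $p$, and restoration uses exact joint conditionals.

## 1 Introduction

A generative masked language model (GMLM) starts from a corruption process that masks or overwrites part of a sequence. The model is trained to restore the original. Samples come from a Gibbs sampler that alternates corruption and restoration. Li et al. (2024) tied both stages to functional inequalities:

1. *Training:* the Poincaré constant bounds the loss of statistical efficiency relative to maximum likelihood.
2. *Inference:* the approximate tensorization constant bounds the number of Gibbs steps needed to shrink the KL divergence by a constant factor.

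Their framework lets the mask depend on the sequence, and they call for corruption processes that mix quickly despite strong correlations. However, both inequalities are hypotheses in their work. This leaves three questions.

- **(Q1)** Given a limit on how a sequence may be corrupted, for which distributions does a good corruption process exist?
- **(Q2)** Does a familiar property of the data, stated without any Markov chain, make the constants independent of the sequence length?
- **(Q3)** What is gained by adapting the corruption to the sequence, and by overwriting tokens instead of masking them?

**Our contributions.** We optimize over all admissible corruption processes and find that the answers are geometric. Here the vocabulary is fixed.

- **A power-law Hall condition characterizes approximate tensorization** (Theorem 1). For any family of corruptions, the best constant is $N^{o(1)}$ exactly when the Hall exponent is $N^{-o(1)}$. A constant exponent gives Poincaré constant $O(\log^2N)$ and tensorization constant $e^{O(\sqrt{\log N})}$. At a constant corruption rate, the Cheeger inequalities for fastest mixing chains give only $O(N)$ for the Poincaré constant.
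- **Concentration of measure gives dimension-free constants** (Theorem 2), up to exponentially small errors, if a constant fraction of tokens may be overwritten. Functional inequalities are a standard route to concentration. This theorem goes in the reverse direction, with no assumption on conditional distributions.
- **Adaptive masks suffice for efficiency and mixing under Gaussian concentration** (Corollary 2). Mixing is from a typical start, and efficiency is for regular models whose score and inverse Fisher information are polynomially bounded. Sequence-independent masks can be worse by a factor $e^{\Omega(\sqrt N)}$. Tensorization itself can require overwriting (Proposition 3).

We do not give an efficient algorithm for finding the corruption, which depends on $p$. As in the block dynamics of Li et al., a Gibbs step samples an exact joint conditional, which need not factorize over positions.

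## 2 Theoretical framework

### 2.1 Setup and notation

Let $p$ be a distribution with finite support $\mathcal X$, where $|\mathcal X|\ge2$. Fix a number $\Lambda\ge\max\{3,\log|\mathcal X|\}$. For sequences, $\mathcal X\subseteq\Omega^N$ and we take $\Lambda=\max\{3,N\log|\Omega|\}$. Logarithms are natural, $D$ is KL divergence, and distances between sequences are Hamming distances.

**Definition 1 (Admissible corruption).** A *corruption family* assigns to each $x\in\mathcal X$ a nonempty subset $\mathcal N(x)$ of a finite set $\mathcal Y$. Write $\mathcal N(A)=\bigcup_{x\in A}\mathcal N(x)$. A channel $W$ is *admissible* if $W(\cdot\mid x)$ is supported on $\mathcal N(x)$ for every $x$.

Two families matter most.

- *$k$-masking:* $\mathcal N(x)$ consists of the pairs $(x_{-K},K)$ with $|K|\le k$. The admissible channels are the adaptive masks of Li et al. with at most $k$ masked positions.
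- *$k$-replacement:* $\mathcal N(x)$ is the ball of radius $k$ around $x$ in $\Omega^N$. The overwritten positions are not marked.

Let $X\sim p$ and $Y\sim W(\cdot\mid X)$. The *Gibbs kernel* $P_W$ draws a fresh $Y$ from the current sequence, then draws the next sequence from $p(\cdot\mid Y)$. It is reversible for $p$.

**Definition 2 (The two constants).** For a function $f$ and a distribution $\nu$ on $\mathcal X$, put
$$\mathcal E_W(f)=\mathbb E\,\mathrm{Var}(f(X)\mid Y),\qquad L_W(\nu)=D(\nu\|p)-D(\nu W\|pW).$$
The Poincaré constant $C_P(W)$ and the approximate tensorization constant $C_{AT}(W)$ are the least constants such that, for all $f$ and $\nu$,
$$\mathrm{Var}_pf\le C_P(W)\,\mathcal E_W(f),\qquad D(\nu\|p)\le C_{AT}(W)\,L_W(\nu).$$

Here $\mathcal E_W$ is the Dirichlet form of $P_W$. By the chain rule, $L_W(\nu)$ is the excess restoration loss of the model $p$ on data from $\nu$. Data processing gives
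$$D(P_W^t(x,\cdot)\|p)\le e^{-t/C_{AT}(W)}\log(1/p(x)).\tag{1}$$

For training, suppose $p=p_{\theta^*}$ belongs to a regular parametric model with score $S$ and Fisher information $\mathcal I$. Keep $W$ fixed and minimize the empirical average of $-\log p_\theta(X\mid Y)$, with one corruption per sample. The conditional score is $S-\mathbb E[S\mid Y]$. Under the regularity conditions of Li et al., their information matrix equality therefore gives an asymptotic covariance $\Gamma_{PL}$ with
$$v^\top\Gamma_{PL}^{-1}v=\mathcal E_W(v^\top S),\qquad\text{so}\qquad\Gamma_{PL}\preceq C_P(W)\,\mathcal I^{-1}.\tag{2}$$

### 2.2 Optimal corruption via a power-law Hall condition

By Hall's theorem, an admissible channel with output law $r$ exists exactly when $r(\mathcal N(A))\ge p(A)$ for all $A$. We ask what an improved exponent in this condition buys.

**Definition 3 (Hall exponent).** The *Hall exponent* $\kappa(p,\mathcal N)$ is the largest $\kappa\in[0,1]$ for which some distribution $r$ on $\mathcal Y$ satisfies
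$$r(\mathcal N(A))\ge p(A)^{1-\kappa}\qquad\text{for all nonempty }A\subseteq\mathcal X.\tag{3}$$

**Theorem 1 (The Hall exponent characterizes optimal corruption).** *Let $\mathcal N$ be any corruption family and let $\kappa=\kappa(p,\mathcal N)$. Every admissible $W$ has $C_{AT}(W)\ge1/\kappa$. If $\kappa>0$, some admissible $W$ satisfies both*
$$C_P(W)\le\frac{c\log^2(\Lambda/\kappa)}{\kappa^3},\qquad C_{AT}(W)\le\frac{c\log^2(\Lambda/\kappa)}{\kappa^5}\exp\Big(2\sqrt{\log\Lambda\,\log(4/\kappa)}\Big),$$
*where $c$ is a universal constant. In particular, for sequences over a fixed vocabulary, $\inf_WC_{AT}(W)=N^{o(1)}$ if and only if $\kappa=N^{-o(1)}$.*

The proof is in Appendix B. The difficulty is that (3) lets every set spread out in its own way, whereas one channel must serve all sets.

By minimax duality, it is essentially enough to hide a fraction of the information in one side variable $Z$, using a corruption that sees only $X$. Condition (3) provides a corruption that hides information about a variable it is allowed to see. We apply it to a batch of conditionally independent copies of $Z$. A much larger second batch predicts most of what the first says about $X$, so information about the second batch is hidden too. Subadditivity passes this loss to a single copy.

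For replacement, the condition is an isoperimetric inequality for the data. Let $A^k$ be the set of points within distance $k$ of $A$. Let $\kappa_k(p)$ be the largest $\kappa\le1$ with $p(A^k)\ge p(A)^{1-\kappa}$ for all nonempty $A\subseteq\mathcal X$.

**Corollary 1.** *The Hall exponent of $k$-replacement lies between $\kappa_k(p)$ and $\kappa_{2k}(p)$. If the vocabulary is fixed and $\kappa_k(p)$ is bounded below by a positive constant, then:*

- *some $k$-replacement channel has $C_P=O(\log^2N)$ and $C_{AT}=e^{O(\sqrt{\log N})}$;*
- *some $2k$-masking channel has $C_P=O(\log^2N)$.*

The dependence on $\Lambda$ in Theorem 1 cannot be removed altogether.

**Proposition 1.** *There are pairs $(p,\mathcal N)$ with $\kappa\ge1/2$ and arbitrarily large $\Lambda=\log|\mathcal X|$ for which every admissible $W$ has $C_{AT}(W)\ge C_P(W)=\Omega(\log\Lambda/\log\log\Lambda)$.*

These two statements are proved in Appendices D and E, respectively.

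### 2.3 Concentration of measure gives dimension-free constants

**Definition 4 (Concentration).** A distribution $p$ on sequences is *$(k,s)$-concentrated* if any two sets of probability at least $e^{-s}$ are within distance $k$. It has *Gaussian concentration with constant $\sigma\ge1$* if every $1$-Lipschitz $f$ satisfies
$$p(f\ge\mathbb Ef+t)\le e^{-2t^2/(\sigma^2N)}\qquad\text{for all }t\ge0.$$

Product distributions have $\sigma=1$ (McDiarmid, 1989). Apply both tail bounds to the distance from a set. This shows that Gaussian concentration implies $(k,s)$-concentration with $s=k^2/(2\sigma^2N)$.

**Theorem 2 (Concentration implies entropy contraction).** *Let $p$ be $(k,s)$-concentrated, where $100\log\Lambda\le s\le\Lambda$. Put $C=7000(\Lambda/s)^2$ and $\eta=e^{-s/20}$. There is a $k$-replacement channel $W$ with the following properties.*

*(a) For $X\sim p$ and every finite-valued $Z$ that is conditionally independent of $Y$ given $X$,*
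$$I(Z;X)\le C\,I(Z;X\mid Y)+\eta.\tag{4}$$

*(b) Some distribution $\tilde p$ with $D(\tilde p\|p)\le2\eta$ satisfies approximate tensorization exactly, with channel $W$ and constant $2C$.*

The proof is in Appendix C. Under Gaussian concentration, at a fixed corruption rate $k/N=\alpha$, the theorem gives
$$C=O(\sigma^4\alpha^{-4}\log^2|\Omega|),\qquad\eta=e^{-\Omega(\alpha^2N/\sigma^2)}.$$
Some error term is necessary, since concentration permits an isolated sequence of exponentially small probability.

### 2.4 What can be done with masks alone?

A mask reveals which positions were corrupted. This costs little in statistical efficiency or mixing time.

**Proposition 2 (From replacement to masking).** *Let $W$ be a $k$-replacement channel, with $k\ge1$ an integer.*

*(a) Some $2k$-masking channel $W'$ has $\mathcal E_{W'}\ge\mathcal E_W/2$.*

*(b) If $k\le N/(4|\Omega|^4)$, some $4k$-masking channel has Gibbs kernel exactly $(\mathrm{Id}+P_W)/2$.*

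**Corollary 2 (Any fixed masking rate suffices under concentration).** *Fix $\Omega$, $\sigma\ge1$ and $\alpha\in(0,1]$. There is a constant $C'$ such that, for all large $N$, every $p$ on $\Omega^N$ with Gaussian concentration constant $\sigma$ has an adaptive mask $W$ of size at most $\alpha N$ satisfying*
$$\mathbb E_{x\sim p}D(P_W^t(x,\cdot)\|p)\le\Lambda e^{-t/C'}+e^{-N/C'},$$
$$\mathrm{Var}_pf\le C'\mathcal E_W(f)+e^{-N/C'}\|f\|_\infty^2$$
*for all $t$ and $f$. In the setting of (2), if $\max_x\|S(x)\|$ and $\|\mathcal I^{-1}\|$ are polynomially bounded in $N$, then $\Gamma_{PL}\preceq2C'\mathcal I^{-1}$ for large $N$.*

The next result shows that Corollary 2 needs adaptivity and that Theorem 2 needs replacement.

**Proposition 3 (Two separations).** *For large $N$, there are distributions with Gaussian concentration constant $2$ of each of the following kinds.*

*(a) A member of a one-parameter model for which an adaptive mask of size $\lfloor\sqrt N\rfloor$ has $\Gamma_{PL}=\mathcal I^{-1}$, while every sequence-independent mask of size at most $\alpha N$ has $\Gamma_{PL}\ge\alpha^{-\lfloor\sqrt N\rfloor}\mathcal I^{-1}$.*

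*(b) A distribution for which every adaptive mask of size at most $N/2$ has $C_{AT}=\Omega(\sqrt N/\log N)$. The same lower bound holds for $C$ in (4), even with $\eta=1$.*

The proofs are in Appendices D and E.

## 3 Related works

**Masked training and mixing.** The link between statistical efficiency and functional inequalities is due to Koehler et al. (2023), Qin and Risteski (2023), and Li et al. (2024). Block tensorization was developed by Caputo and Parisi (2021), and Gibbs sampling from a general denoiser by Bengio et al. (2013). Cai and Shi (2026) study how mask schedules affect the identification of modes. Bartosh et al. (2026) learn data-dependent noising processes empirically.

**Fastest mixing chains.** The closest mathematical work concerns the problem of Boyd et al. (2004). Roch (2005) showed that vertex expansion $\psi$ limits the best spectral gap, and Olesker-Taylor and Zanetti (2022) proved a converse. Kwok et al. (2022), and Jain et al. (2022) for the uniform distribution, improved the converse to $\Omega(\psi^2/\log d)$ on graphs of degree $d$. The factor $\log d$ is necessary under that hypothesis.

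At a constant corruption rate, $\log d$ can be of order $N$. The resulting mixing bound, $O(\psi^{-2}\log d\,\log(1/p_{\min}))$, is then at least quadratic in $N$. Our hypothesis (3) is stronger than vertex expansion, but it is necessary for tensorization. Our chain takes two steps in the graph $\mathcal N$, one to corrupt and one to restore.

Raginsky (2016) formulated the fastest mixing problem for entropy contraction. We know of no earlier geometric characterization of its optimum. Caputo et al. (2024) separate half-step from full-step entropy contraction, and Proposition 3(b) is another instance of that distinction.

**Techniques.** Our variance bound uses Roch's dual, region growing (Leighton and Rao, 1999; Seymour, 1995), and a level-set argument in the style of Bobkov et al. (2000). Removing an additive defect with a Poincaré inequality is the strategy of Rothaus (1985), although our entropy functional needs a different proof. Our use of conditionally independent copies is related to the pinning lemma (Montanari, 2008) and to entropic sumset inequalities (Tao, 2010). The passage between mutual information and KL contraction follows Anantharam et al. (2013). The coupling view of concentration goes back to Marton (1996).

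## 4 Conclusion

Up to subpolynomial factors, whether a corruption family admits a small tensorization constant is decided by the expansion of sets. Under Gaussian concentration, a well-chosen corruption has dimension-free constants, up to exponentially small errors.

Three questions remain open. The first is whether the factor $e^{O(\sqrt{\log\Lambda})}$ in Theorem 1 can be made polylogarithmic. The second is when a good corruption can be learned efficiently. The third is when its restoration step can also be made to factorize.

---

# Supplementary Material

## A Three lemmas

The admissible channels form a compact convex set. Both $L_W(\nu)$ and $\mathcal E_W(f)$ are nonnegative, continuous and concave in $W$. Concavity follows from joint convexity of $D$ and from the formula $\mathcal E_W(f)=\min_g\mathbb E(f(X)-g(Y))^2$.

**Lemma 1 (Minimax).** *Let $\Phi(W,\xi)$ be continuous and concave in $W$ for each index $\xi$. Suppose that for every finitely supported law of $\xi$, some admissible $W$ has $\mathbb E\,\Phi(W,\xi)\ge0$. Then one admissible $W$ has $\Phi(W,\xi)\ge0$ for all $\xi$.*

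*Proof.* For finitely many indices, this is the minimax theorem for continuous concave-convex functions on compact convex sets (Sion, 1958). The closed sets $\{W:\Phi(W,\xi)\ge0\}$ therefore have the finite intersection property, and compactness finishes the proof. ∎

**Lemma 2 (Spreading one distribution).** *Let $\nu$ be a distribution on $\mathcal X$ and let $f=\nu/p$.*

*(a) If (3) holds with $\kappa<1$, some admissible $T$ has $D(\nu T\|r)\le(1-\kappa)D(\nu\|p)$.*

*(b) Let $M>0$. Suppose $\nu$ is supported on a set $Q$, and $r(\mathcal N(A))\ge\min\{Mp(A),1/2\}$ for all $A\subseteq Q$. Then some admissible $T$ has $D(\nu T\|r)\le\mathbb E_\nu\log(1+f/M)+\log3$.*

*Proof.* Choose an admissible $T$ minimizing $D(\nu T\|r)$. The minimum is finite. On the support of $r$, put $g=\nu T/r$, and let
$$g^-(x)=\min\{g(y):y\in\mathcal N(x),\ r(y)>0\}.$$
If $\nu(x)T(y\mid x)>0$, then $g(y)=g^-(x)$. Otherwise, moving a little of this mass to a minimizer would lower the divergence. Hence $D(\nu T\|r)=\mathbb E_\nu\log g^-$. Also, $r(\mathcal N(\{g^->t\}))\le r(g>t)$.

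(a) Minkowski's inequality gives
$$\|g^-\|_{L^{1/(1-\kappa)}(p)}\le\int_0^\infty p(g^->t)^{1-\kappa}dt\le\int_0^\infty r(g>t)\,dt=1.$$
Now apply $\mathbb E_\nu\log\varphi\le D(\nu\|p)+\log\mathbb E_p\varphi$ with $\varphi=(g^-)^{1/(1-\kappa)}$.

(b) For $t>2$ we have $r(g>t)<1/2$, so $Mp(Q\cap\{g^->t\})\le r(g>t)$. Integration gives $M\,\mathbb E_p[1_Q(g^--2)_+]\le1$. By Jensen's inequality,
$$\mathbb E_\nu\log\frac{g^-}{1+f/M}\le\log\mathbb E_\nu\frac{2+(g^--2)_+}{1+f/M}\le\log3.\qquad∎$$

Fix a channel from $X$ to a finite-valued *side variable* $Z$, and let $X\sim\rho$. Write $\nu_z$ for the law of $X$ given $Z=z$. Draw $Y$ through $W$, independently of $Z$ given $X$. The chain rule gives
$$\mathbb E\,D(\nu_Z\|p)=I(Z;X)+D(\rho\|p),\qquad\mathbb E\,L_W(\nu_Z)=I(Z;X\mid Y)+L_W(\rho).\tag{5}$$
Define
$$\ell(\rho)=\max_{W\text{ admissible}}I(Z;X\mid Y),\qquad G(m)=I(Z^m;X),$$
where $Z^m$ consists of $m$ copies of $Z$ that are independent given $X$.

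The increments $G(m+1)-G(m)=H(Z_{m+1}\mid Z^m)-H(Z\mid X)$ are nonnegative and nonincreasing. So for $m\ge1$,
$$G(m+1)-G(m)\le G(m)/m\le\Lambda/m.\tag{6}$$

**Lemma 3 (Replica inequality).** *Let $(U,X,Y)$ have any joint law with $X\sim\rho$ and $Y\in\mathcal N(X)$. Draw $Z^m$ independently of $(U,Y)$ given $X$. Then*
$$m\,\ell(\rho)\ge I(U;Z^m)-I(U;Y).$$
*If $U$ consists of $a$ further conditionally independent copies of $Z$, then*
$$m\,\ell(\rho)\ge G(a)-I(U;Y)-a\,G(m)/m.$$

*Proof.* The conditional law of $Y$ given $X$ is admissible, so $I(Z_i;X\mid Y)\le\ell(\rho)$ for each $i$. Subadditivity of entropy and conditional independence give
$$m\,\ell(\rho)\ge I(Z^m;X\mid Y)=I(Z^m;X,U\mid Y)\ge I(Z^m;U\mid Y)\ge I(U;Z^m)-I(U;Y).$$
For the second claim, use $I(U;Z^m)=G(a)-[G(m+a)-G(m)]$ and (6). ∎

## B Proof of Theorem 1: The Hall exponent characterizes optimal corruption

For the lower bound, take $\nu=p(\cdot\mid A)$. Since $\nu W$ is supported on $\mathcal N(A)$,
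$$\log\frac1{pW(\mathcal N(A))}\le D(\nu W\|pW)\le\Big(1-\frac1{C_{AT}(W)}\Big)\log\frac1{p(A)}.$$
Thus $r=pW$ satisfies (3) with exponent $1/C_{AT}(W)$.

If $\kappa=1$, all the sets $\mathcal N(x)$ share a point, and the constant channel has both constants equal to $1$. From now on, assume $0<\kappa<1$ and fix $r$ satisfying (3).

### Step 1: Entropy contraction with an additive defect

Put
$$\tau=\sqrt{\log\Lambda\,\log(4/\kappa)},\qquad\gamma=\kappa^2e^{-2\tau}/64.$$
We claim that some admissible $W_1$ satisfies
$$L_{W_1}(\nu)\ge\gamma D(\nu\|p)-1\qquad\text{for all }\nu.\tag{7}$$

A finite mixture of distributions $\nu$ defines a pair $(Z,X)$. Let $\rho$ be the law of $X$, and put $J=I(Z;X)$ and $B=D(\rho\|p)$. By Lemma 1 and (5), it suffices to find $W$ with
$$I(Z;X\mid Y)+L_W(\rho)\ge\gamma(J+B)-1.\tag{8}$$
Both terms on the left are nonnegative.

*Case 1: $B\ge\kappa J/2$.* Lemma 2(a) gives a channel $T$ with $D(\rho T\|r)\le(1-\kappa)B$. Applied to $p$, it also gives $T_0$ with $pT_0=r$, and hence $D(\rho T_0\|r)\le B$.

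Let $W=(T+T_0)/2$. Then $pW\ge r/2$, so convexity gives
$$D(\rho W\|pW)\le(1-\kappa/2)B+\log2.$$
Since $J+B\le3B/\kappa$, we get $L_W(\rho)\ge\kappa^2(J+B)/6-1$. This implies (8).

*Case 2: $B<\kappa J/2$.* If $J\le1$, the right side of (8) is negative. So assume $J>1$.

Let $U$ consist of $a\ge1$ copies of $Z$. For each $u$, apply Lemma 2(a) to the law of $X$ given $U=u$, and draw $Y$ through the resulting channel. Since $G(a)\ge J$,
$$I(U;Y)\le\mathbb E\,D(\mathrm{Law}(Y\mid U)\|r)\le(1-\kappa)(G(a)+B)\le(1-\kappa/2)G(a).$$
Write $g(m)=G(m)/m$. Lemma 3 now gives, for all $a,m\ge1$,
$$\ell(\rho)\ge\frac am\Big(\frac\kappa2g(a)-g(m)\Big).\tag{9}$$

Set $R=\lceil4e^\tau/\kappa\rceil\le8e^\tau/\kappa$. Let $j\ge0$ be the first index with $g(R^{j+1})\le(\kappa/4)g(R^j)$. At every index $i$ up to and including this one,
$$(\kappa/4)^iJ\le g(R^i)\le\Lambda/R^i,$$
which forces $e^{\tau i}\le\Lambda$. So $j$ exists and $j\le(\log\Lambda)/\tau$. It follows that $g(R^j)\ge e^{-\tau}J$.

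Taking $a=R^j$ and $m=R^{j+1}$ in (9) yields
$$\ell(\rho)\ge\frac{\kappa}{4R}e^{-\tau}J\ge2\gamma J\ge\gamma(J+B).$$
This proves (8), and hence (7).

### Step 2: A Poincaré inequality

We find an admissible $W_2$ with $C_P(W_2)=O(\kappa^{-3}\log^2(\Lambda/\kappa))$.

A finite mixture of test functions is a map $F:\mathcal X\to\mathbb R^d$, with variances and Dirichlet forms summed over coordinates. Put $\varepsilon^2=\max_W\mathcal E_W(F)$. By Lemma 1, it suffices to prove
$$\sqrt{\mathrm{Var}_pF}=O\big(\kappa^{-3/2}\log(\Lambda/\kappa)\big)\,\varepsilon.\tag{10}$$

Let $F'$ range over maps from $\mathcal Y$ to the convex hull of $F(\mathcal X)$. The minimax theorem gives
$$\varepsilon^2=\max_W\min_{F'}\mathbb E\|F(X)-F'(Y)\|^2=\min_{F'}\mathbb E\max_{y\in\mathcal N(X)}\|F(X)-F'(y)\|^2.$$
For an optimal $F'$, let $b(x)=\max_{y\in\mathcal N(x)}\|F(x)-F'(y)\|$. Then $\mathbb Eb^2=\varepsilon^2$.

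Call $x$ and $x'$ *adjacent* if $\mathcal N(x)\cap\mathcal N(x')\ne\emptyset$. Adjacent points satisfy
$$\|F(x)-F(x')\|\le b(x)+b(x').\tag{11}$$
Let $A^+$ be the set of points adjacent to a point of $A$. The sets $\mathcal N(A)$ and $\mathcal N(\mathcal X\setminus A^+)$ are disjoint, so (3) gives
$$p(A)^{1-\kappa}\le1-r(\mathcal N(\mathcal X\setminus A^+))\le p(A^+).\tag{12}$$

*A set of probability $1/2$ on which $F$ varies little.* Let $\beta=\kappa/40$ and
$$Q=\{x:b(x)\le\varepsilon/\sqrt\beta,\ p(x)\ge\beta e^{-\Lambda}\}.$$
Then $p(Q)\ge1-2\beta$. Set $R_0=\lceil(2/\kappa)\log(2\Lambda+2\log(1/\beta))\rceil$. We claim that some ball of radius $R_0$ in the graph induced on $Q$ has probability at least $1/2$.

Suppose not. Starting from $Q$, we delete balls until no points remain. Choose a remaining point, and let $B_j$ be its ball of radius $j$ in the remaining graph. For $j\le R_0$, the numbers $u_j=\log(1/p(B_j))$ lie in $(\log2,\Lambda+\log(1/\beta)]$. By the choice of $R_0$, some $j<R_0$ has $u_{j+1}\ge(1-\kappa/2)u_j$. Record $B_j$ and delete $B_{j+1}$. Then
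$$r(\mathcal N(B_j))\ge p(B_j)^{1-\kappa}\ge2^{\kappa/2}p(B_{j+1}).$$

Different recorded sets contain no adjacent pair, so their images under $\mathcal N$ are disjoint. Summing over them gives $1\ge(1+\kappa/3)(1-\kappa/20)>1$, a contradiction. This proves the claim.

*The rest of the space.* Let $x_0$ be the center of this ball, and define
$$u(x)=\big(\|F(x)-F(x_0)\|-2R_0\varepsilon/\sqrt\beta\big)_+.$$
By (11), $u$ vanishes on the ball. For $t>0$, the set $A=\{u-b>t\}$ therefore has probability at most $1/2$. Again by (11), $A^+\subseteq\{u+b>t\}$. Thus (12) gives
$$p(u+b>t)\ge2^\kappa p(u-b>t).$$

Integrate against $2t\,dt$ and take square roots:
$$\|u\|_2+\varepsilon\ge2^{\kappa/2}\|(u-b)_+\|_2\ge(1+\kappa/3)(\|u\|_2-\varepsilon).$$
Hence $\|u\|_2\le7\varepsilon/\kappa$. So $\sqrt{\mathrm{Var}_pF}\le2R_0\varepsilon/\sqrt\beta+7\varepsilon/\kappa$, which is (10).

### Step 3: Removing the defect

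For a fixed channel and $g\ge0$, write
$$\bar g=\mathbb E[g(X)\mid Y],\qquad\mathrm{Ent}\,g=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg,\qquad L(g)=\mathrm{Ent}\,g-\mathrm{Ent}\,\bar g.$$
Then $L(g)=\mathbb E\,\mathrm{Ent}(g\mid Y)$ and $L(\nu/p)=L_W(\nu)$.

**Lemma 4.** *Suppose $0<\gamma\le1$ and $\gamma\,\mathrm{Ent}\,g\le L(g)+\mathbb Eg$ for all $g\ge0$. Then $C_{AT}\le36\,C_P/\gamma$.*

*Proof.* For smooth convex $\phi$ and $g\ge0$ of mean $\mu$, Taylor's formula gives
$$\mathbb E\phi(g)-\phi(\mu)=\int_0^\infty\phi''(t)\big[\mathbb E(g-t)_+-(\mu-t)_+\big]dt.\tag{13}$$
The bracket is nonnegative.

Fix $f\ge0$ with mean $1$. Define
$$\theta(t)=\mathbb E(f-t)_+,\qquad\bar\theta(t)=\mathbb E(\bar f-t)_+,\qquad\delta=\theta-\bar\theta\ge0,$$
$$\Delta(a)=\theta(a)-\bar\theta(2a),\qquad\Theta(a)=\int_a^\infty\theta(t)\,\frac{dt}t.$$
By (13), $L(f)=\int_0^\infty\delta(t)\,dt/t$. Let $a_0=e^{4/\gamma}$. We first show that
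$$a\ge a_0\ \text{ and }\ \Delta(a)\le\gamma\theta(a)/4\quad\Longrightarrow\quad\Theta(2a)\le2L(f)/\gamma.\tag{14}$$

This is trivial if $\theta(a)=0$. Otherwise, put $g=(f-a)_+$. Its mean is $\mu=\theta(a)\le1$, and $\lambda=\log(a/\mu)$ is at least $4/\gamma$. Since $\bar f\le a+\bar g$, the difference $\mathbb E(g-t)_+-\mathbb E(\bar g-t)_+$ has three upper bounds:

- It is at most $\mathbb E\min\{\bar g,t\}\le t$.
- It is at most $\Delta(a)$ when $t\le a$.
- It is at most $\delta(a+t)$.

Use these on $(0,\mu)$, $(\mu,a)$ and $(a,\infty)$, respectively. This gives
$$L(g)\le\mu+\lambda\Delta(a)+2L(f).$$
On the other hand, (13) and $\theta(2a)\ge\mu-\Delta(a)$ give
$$\mathrm{Ent}\,g\ge\int_\mu^\infty\theta(a+t)\,\frac{dt}t\ge\lambda(\mu-\Delta(a))+\Theta(2a).$$
Insert both bounds into the hypothesis:
$$\gamma\Theta(2a)+\lambda\big[\gamma\mu-(1+\gamma)\Delta(a)\big]\le2\mu+2L(f).$$
The second term on the left is at least $\lambda\gamma\mu/2\ge2\mu$. This proves (14).

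Let $a_*$ be the least $a\ge a_0$ with $\Delta(a)\le\gamma\theta(a)/4$. It exists because both sides are continuous and eventually zero. On $[a_0,a_*)$ we have $\theta(2a)\le\theta(a)\le4\Delta(a)/\gamma$. Since $\Delta(a)=\theta(a)-\theta(2a)+\delta(2a)$,
$$\int_{a_0}^\infty\Delta(a)\,\frac{da}a\le\theta(a_0)\log2+L(f)\le\theta(4)+L(f).$$
Together with (14) at $a_*$, this yields
$$\Theta(2a_0)\le\big(4\theta(4)+6L(f)\big)/\gamma.$$

It remains to bound the part of $\mathrm{Ent}\,f$ coming from $t\le2a_0$ in (13). Put $v=\mathbb E(\sqrt f-1)^2$. Comparison with (13) for $\phi(t)=-2\sqrt t$ shows that the range $(0,4)$ contributes at most $4v$. The range $(4,2a_0)$ contributes at most $4\theta(4)/\gamma$. Also, $(x-4)_+\le\frac43(\sqrt x-1)^2$ gives $\theta(4)\le4v/3$. Altogether,
$$\mathrm{Ent}\,f\le(15v+6L(f))/\gamma.$$

Finally, apply the standard inequality $\mathrm{Var}\sqrt g\le\mathrm{Ent}\,g$ conditionally on $Y$:
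$$v\le2\,\mathrm{Var}\sqrt f\le2C_P\,\mathcal E_W(\sqrt f)\le2C_PL(f).$$
Since $C_P\ge1$, the lemma follows. ∎

To finish, let $W=(W_1+W_2)/2$. By concavity, $C_P(W)\le2C_P(W_2)$. By concavity, homogeneity and (7), $W$ satisfies the hypothesis of Lemma 4 with $\gamma/2$. Hence $C_{AT}(W)\le144\,C_P(W_2)/\gamma$, which proves Theorem 1. ∎

## C Proof of Theorem 2: Concentration implies entropy contraction

We use only outputs in $\mathcal X$, so $\mathcal N(x)$ is the set of points of $\mathcal X$ within distance $k$ of $x$. The assumptions imply $s\ge400$ and $s\le\Lambda\le e^{s/100}$. Concentration says that
$$p(A)\ge e^{-s}\quad\Longrightarrow\quad p(\mathcal N(A))>1-e^{-s}.\tag{15}$$

A finite mixture of side variables is again a side variable, if we record the independent mixture index. By Lemma 1 and (5), part (a) therefore follows once we show, for each fixed $Z$, that
$$I(Z;X)\le C\,\ell(p)+\eta.\tag{16}$$

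### Step 1: Discarding a small set

Let $M=e^s/4$. Start with $Q=\mathcal X$, and repeatedly delete any $A\subseteq Q$ with $p(\mathcal N(A))<\min\{Mp(A),1/2\}$. By (15), each deleted set has probability less than $e^{-s}$.

Suppose the union $E$ of the deleted sets ever reaches probability $e^{-s}$. At that moment $p(E)<2e^{-s}$, so $p(\mathcal N(E))<1/2$. This contradicts (15). Hence the final set $Q$ has $p(Q)>1-e^{-s}$, and it satisfies the hypothesis of Lemma 2(b) with $r=p$.

### Step 2: Sorting sequences by how quickly they are revealed

Let $j_*=\lceil3s\rceil$. With $X\sim p$, define the information densities
$$\iota_j=\log\frac{\mathbb P(X\mid Z^{2^j})}{p(X)},\qquad0\le j\le j_*.$$
The *level* of $x\in Q$ is the least $j$ with $\mathbb P(\iota_j>s/4\mid X=x)>1/2$. If there is none, the level is $j_*+1$. Points outside $Q$ have level $\infty$. There are at most $4s$ levels.

Let $w_j$ be the probability of level $j$, and let $\rho_j$ be $p$ conditioned on that level. Use an optimal channel separately on each level. Since $I(Z;X\mid Y)=H(Z\mid Y)-H(Z\mid X)$, conditioning on the level can only decrease this quantity. Therefore
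$$\ell(p)\ge\sum_jw_j\,\ell(\rho_j).\tag{17}$$

### Step 3: Hiding the observations made before the threshold

Given $X=x$ of level $j$, define $U=(j,V)$ as follows. If $j\in\{0,\infty\}$, then $V$ is empty. Otherwise, $V$ has the law of $Z^{2^{j-1}}$ given $X=x$, conditioned on $\iota_{j-1}\le s/4$. That event has probability at least $1/2$.

Let $q(j,v)$ be the unconditional probability that $Z^{2^{j-1}}=v$, with $q=1$ when $V$ is empty. Then
$$\sum_uq(u)\le4s,\qquad\mathbb P(u\mid x)\le2e^{s/4}q(u).$$
Call $u$ *bad* if $\mathbb P(u)<2e^{-s/4}q(u)$. Bad values have total probability at most $8se^{-s/4}$.

For every other $u$, Bayes' rule gives $\nu_u:=\mathrm{Law}(X\mid U=u)\le e^{s/2}p$. Combined with (15), this gives
$$\nu_u(A)\le p(\mathcal N(A))+e^{-s/2}\qquad\text{for all }A.$$
Strassen's theorem (1965) turns these inequalities into a coupling of $X\sim\nu_u$ and $Y^*\sim p$ with $\mathbb P(Y^*\notin\mathcal N(X))\le e^{-s/2}$. For bad $u$, draw $Y^*\sim p$ independently. Then $Y^*$ is independent of $U$.

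Let $Y=Y^*$ if $Y^*\in\mathcal N(X)$, and let $Y=X$ otherwise. The two differ with probability at most $\delta=9e^{-0.24s}$. By Fano's inequality,
$$I(U;Y)\le H(Y\mid Y^*)\le2\sqrt\delta+\delta\Lambda.$$
Lemma 3 with $m=1$ now gives, for a fresh copy $Z$,
$$I(Z;U)\le\ell(p)+15e^{-0.12s}.\tag{18}$$

Next we bound the remaining information. The quantity $I(Z;X\mid U)$ is the minimum of $\mathbb E\,D(\mathrm{Law}(Z\mid X)\|\pi_U)$ over predictors $\pi_U$.

On a finite level $j\ge1$, use the posterior predictive distribution for the prior $\rho_j$ after $2^{j-1}$ observations. Without the conditioning in the definition of $V$, its expected divergence is at most $\Lambda/2^{j-1}$, by (6). The conditioning at most doubles this. On levels $0$ and $\infty$, use the bound $\Lambda$. Hence
$$I(Z;X\mid U)\le\Lambda e^{-s}+\sum_{j=0}^{j_*+1}w_j\,\frac{4\Lambda}{2^j}.\tag{19}$$

### Step 4: Charging the remaining information to each level

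Fix $j\le j_*$ with $w_j\ge e^{-s/10}$. In this step, $X\sim\rho_j$. Let $U'$ consist of $a=2^j$ copies of $Z$, and put
$$\iota'=\log\frac{\rho_j(X\mid U')}{\rho_j(X)}.$$
The law of $U'$ under $\rho_j$ is at most $1/w_j$ times its law under $p$. So $\iota'\ge\iota_j-s/10$, and thus $\mathbb P(\iota'>3s/20)\ge1/2$. As for any information density, $\mathbb P(\iota'<-t)\le e^{-t}$, so $\mathbb E(-\iota')_+\le1$.

The posterior $\rho_j(\cdot\mid U')$ is supported on $Q$ and has density $e^{\iota'}/w_j$ with respect to $p$. Applying Lemma 2(b) to each posterior gives $Y\in\mathcal N(X)$ with
$$I(U';Y)\le\mathbb E\log\Big(1+\frac{4e^{\iota'-s}}{w_j}\Big)+\log3\le\mathbb E(\iota'-s/2)_++2.$$
It follows that
$$I(U';X)-I(U';Y)\ge\mathbb E\min\{\iota',s/2\}-2\ge\frac{3s}{40}-3\ge\frac s{20}.$$

Apply Lemma 3 with $m=\lceil40a\Lambda/s\rceil\le41a\Lambda/s$. It gives $m\,\ell(\rho_j)\ge s/40$. Therefore
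$$\frac{4\Lambda}{2^j}\le6560\,(\Lambda/s)^2\,\ell(\rho_j).\tag{20}$$

In the sum in (19), the levels with $w_j<e^{-s/10}$ contribute at most $8\Lambda e^{-s/10}$. Level $j_*+1$ contributes at most $2\Lambda e^{-2s}$. Since $I(Z;X)=I(Z;U)+I(Z;X\mid U)$, inequalities (17)–(20) give
$$I(Z;X)\le\big(1+6560(\Lambda/s)^2\big)\ell(p)+26e^{-0.09s}\le C\,\ell(p)+\eta.$$
This proves (16) and part (a).

### Step 5: An exact inequality for a nearby distribution

Fix $W$ from part (a). Choose $Z$ to maximize
$$I(Z;X)-2C\,I(Z;X\mid Y).$$
By (5), this is the average of a continuous function over a decomposition of $p$. The maximum is therefore attained, by Carathéodory's theorem and compactness.

The maximum is nonnegative, so (4) gives $I(Z;X)\le2\eta$. Hence some value $z$ of positive probability has $D(\nu_z\|p)\le2\eta$. Put $\tilde p=\nu_z$.

Refining the value $z$ by a further side variable $Z'$ cannot increase the objective. By the chain rule,
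$$I(Z';X)\le2C\,I(Z';X\mid Y)\qquad\text{when }X\sim\tilde p.$$
Given $\nu$ supported on the support of $\tilde p$, write $\tilde p=\epsilon\nu+(1-\epsilon)\nu_\epsilon$ for small $\epsilon$. Let $Z'$ indicate the component, and expand both sides using (5) with reference $\tilde p$. The component $\nu_\epsilon$ contributes $O(\epsilon^2)$ to each side. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives
$$D(\nu\|\tilde p)\le2C\big[D(\nu\|\tilde p)-D(\nu W\|\tilde pW)\big].$$
This proves part (b). ∎

## D Proofs of Proposition 2 and the corollaries

**Proof of Proposition 2.** Draw $X\sim p$ and $X'\sim P_W(X,\cdot)$. The pair is exchangeable, and its two members differ in at most $d=2k$ positions.

(a) Let $K$ be the set of positions where they differ, and let $V=(X_{-K},K)$. Then $X$ and $X'$ have the same law given $V$. Hence
$$2\mathcal E_W(f)=\mathbb E(f(X)-f(X'))^2\le4\,\mathbb E\,\mathrm{Var}(f(X)\mid V).$$

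(b) Consider unordered pairs $\{x,x'\}$ at distance at most $d$, allowing $x=x'$. Join each pair to every string with exactly $2d$ masks that is consistent with both members. Each pair has at least
$$\binom{N-d}{d}\ge\Big(\frac{N-d}{d}\Big)^d\ge|\Omega|^{4d}$$
neighbors. Each masked string has at most $|\Omega|^{4d}$ neighbors. Hall's theorem therefore assigns a distinct masked string to each pair.

Corrupt $X$ to the string assigned to $\{X,X'\}$. This string determines the pair. By exchangeability, the posterior of $X$ is uniform on that pair. The Gibbs kernel is thus $(\mathrm{Id}+P_W)/2$. ∎

**Proof of Corollary 1.** Taking $r=p$ in (3) shows that the Hall exponent is at least $\kappa_k(p)$. Inequality (12) and the inclusion $A^+\subseteq A^{2k}$ show that it is at most $\kappa_{2k}(p)$. The remaining claims follow from Theorem 1 and Proposition 2(a). ∎

**Proof of Corollary 2.** Take $k=\lfloor\min\{\alpha,|\Omega|^{-4}\}N/4\rfloor$ and $s=k^2/(2\sigma^2N)$. For large $N$, Theorem 2 gives a channel $W_0$ with $C=O(1)$ and $\eta=e^{-\Omega(N)}$. Let $W$ be the mask obtained from $W_0$ by Proposition 2(b).

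Run $P_W$ from $X_0\sim p$, and put
$$I_t=I(X_0;X_t)=\mathbb E_{x\sim p}D(P_W^t(x,\cdot)\|p).$$
Apply (4) with $Z=X_0$ and $X=X_t$. Data processing and convexity give
$$I_{t+1}-\eta\le\Big(1-\frac1{2C}\Big)(I_t-\eta).$$
Since $I_0\le\Lambda$, the mixing bound follows.

For $|f|\le1$, let $Z$ be Bernoulli with mean $1/2+f(X)/4$. For $a,b\in[1/4,3/4]$, the divergence between the Bernoulli laws with these means lies between $2(a-b)^2$ and $\frac{16}3(a-b)^2$. So (4) gives
$$\mathrm{Var}_pf\le3C\,\mathcal E_{W_0}(f)+8\eta=6C\,\mathcal E_W(f)+8\eta.$$
Scaling proves the variance bound.

Finally, take $f=v^\top S$. Under the polynomial bounds, the error term is at most $v^\top\mathcal Iv/2$ for large $N$. The claim about $\Gamma_{PL}$ follows from (2). ∎

## E Proofs of Propositions 1 and 3: Lower bounds

**Proof of Proposition 1.** The inequality $C_{AT}\ge C_P$ follows by expanding Definition 2 to second order around $\nu=p$.

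Fix $n\ge2$, and put $m_i=(100n^2)^{i+1}$ for $i\ge0$. Let $p$ be uniform on $\mathcal X=\prod_{i=1}^n\{0,1\}^{m_i}$. Then $\log\Lambda=\Theta(n\log n)$. Declare $y\in\mathcal N(x)$ if, in all blocks except possibly one, $x$ and $y$ differ in at most a $1/n$ fraction of positions.

Let $F(x)$ be $x$ with block $i$ divided by $\sqrt{m_i}$. Then $\mathrm{Var}_pF=n/4$, while $\|F(x)-F(y)\|^2\le2$ for $y\in\mathcal N(x)$. So every admissible channel has $C_P\ge n/8$.

It remains to show $p(\mathcal N(A))\ge\sqrt{p(A)}$. Write $p(A)=e^{-t}$, and let $i\in\{1,\dots,n+1\}$ be the least index with $t\le10m_{i-1}$.

Project $A$ onto the blocks $j\ge i$, and give each position in block $j$ weight $1/m_j$. The squared weights sum to at most $2/m_i$. By McDiarmid's inequality, two sets at weighted distance at least $1/n$ have probabilities whose product is at most
$$e^{-m_i/(2n^2)}=e^{-50m_{i-1}}.$$
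So the $1/n$-neighborhood of the projection has probability at least $1-e^{-40}$.

Block $i-1$, if present, may be changed freely. Hence
$$p(\mathcal N(A))\ge(1-e^{-40})\,2^{-\sum_{1\le j\le i-2}m_j}.$$
If $i\ge2$, then $t>10m_{i-2}$, and this bound is at least $e^{-t/2}$. If $i=1$ and $p(A)\le0.9$, it is again at least $\sqrt{p(A)}$.

Finally, suppose $p(A)>0.9$, and let $B=\mathcal X\setminus\mathcal N(A)$. Since $p(B)<0.1$, the cases already proved and the symmetry of $\mathcal N$ give $\sqrt{p(B)}\le1-p(A)$. Thus $p(\mathcal N(A))\ge1-(1-p(A))^2\ge\sqrt{p(A)}$. ∎

**Proof of Proposition 3.** Put $b=\lfloor\sqrt N\rfloor$. In both examples the support has diameter at most $2\sqrt N$. Hoeffding's lemma therefore gives Gaussian concentration with $\sigma=2$.

(a) Draw a sign $\xi\in\{-1,1\}$ with probability proportional to $e^{\theta\xi}$. Independently, draw a uniform set $E$ of $b$ positions. Set $X_i=\xi$ on $E$ and $X_i=0$ elsewhere. At $\theta^*=0$, the score is $\xi$ and $\mathcal I=1$.

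Masking exactly $E$ gives $\mathcal E_W(\xi)=1$. A sequence-independent mask $K$ reveals $\xi$ unless $E\subseteq K$. This event has probability at most $\alpha^b$, so $\mathcal E_W(\xi)\le\alpha^b$. Now use (2).

(b) Draw $M=\lfloor(8/7)^b\rfloor$ subsets of $[N]$, each formed from $b$ independent uniform positions. The probability that some set of size at most $3N/4$ contains $N$ of them is at most
$$2^NM^N(3/4)^{bN}<1.$$
Fix an outcome where no such set exists. Let $X$ be the indicator vector of a uniformly chosen member of this list. Every atom has probability at most $N/M$, so $H(X)=\Omega(\sqrt N)$.

Any sequence consistent with $(X_{-K},K)$ is supported in $K\cup\mathrm{supp}(X)$, which has size at most $3N/4$. So $H(X\mid Y)\le\log N$ for every adaptive mask of size at most $N/2$.

Taking $Z=X$ in (4) gives the lower bound on $C$. By (5), approximate tensorization implies (4) with $C=C_{AT}$ and $\eta=0$, which gives the same bound on $C_{AT}$. ∎
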